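# Trained Quantum Fourier Models with Low Frequency Redundancy Are Sparse in Mean Square

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequency redundancy controls the Fourier coefficients of a quantum model with random parameters. We determine what it controls after training, allowing arbitrary trainable unitaries, ancillas and any observable of norm at most one. For a single encoding layer with commuting generators, we find, up to an absolute constant, which lower bounds on the Fourier amplitudes can be met simultaneously. It follows that the number of Fourier terms needed to approximate every such model in mean square is governed by how many frequencies one state can make highly redundant. For integer spectra, we bound this number through the longest nearly equally spaced sequence of eigenvalues. The upper bounds extend to several layers whose frequencies do not collide, and this hypothesis cannot be dropped.

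The exponential encoding with $n$ gates in each of $L$ layers has $3^{nL}$ frequencies. Yet on uniform inputs, each of its models is within mean-square error $\varepsilon$ of a series with $(2L/\varepsilon)^{O(L\log n)}$ terms. A classical algorithm finds such a series from circuit runs at chosen inputs, in time polynomial in this bound. One Golomb layer needs only $O(\varepsilon^{-2})$ terms. For one layer of Pauli rotations with geometrically growing integer weights, the threshold for sparsity is the ratio two.

## 1 Introduction

A parameterized quantum circuit that encodes its input through Hamiltonian evolution computes a Fourier series [2]. If the series has few frequencies, a classical linear model can replace it [3]. This has motivated encodings with very many distinct frequencies, notably the exponential encoding [6] and the Golomb encoding [7].

Mhiri et al. [1] identified a cost of this strategy. When the trainable layers are random, the variance of a coefficient is governed by its *redundancy*, the number of eigenvalue combinations that produce its frequency. They suggested that the resulting vanishing expressivity might make large spectra easier to approximate classically. Their variance theorems are averages over the parameters, and they left open whether redundancy constrains a trained model.

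For one coefficient at a time it does not: a superposition of two eigenvectors produces $\cos(\omega\cdot x)$ for any available $\omega$. We show that it does constrain the coefficients collectively. Approximation is always in mean square, and the observable has norm at most one.

1. For one encoding layer, every model satisfies a Bessel inequality weighted by inverse redundancies. If the observable is free, this is the only obstruction to making amplitudes large, up to a constant (Theorem 1). It determines the worst-case Fourier sparsity (Theorem 2).
2. For integer spectra, a layer can have many highly redundant frequencies only if its eigenvalues contain a long, nearly equally spaced sequence (Theorem 3).
3. The upper bounds pass to $L$ layers, with an explicit dependence on frequency collisions between layers (Theorem 4).

At fixed accuracy and a fixed number of encoding layers, every model with exponential encoding therefore has a polynomial-size classical surrogate on uniform inputs. This holds even if its trainable unitaries contain exponentially many gates. Replacing the weights $3^j$ by $2^j$ makes the spectrum smaller, but one layer can then require exponentially many terms.

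Section 2 sets up the framework and Section 3 states the results. Section 4 discusses consequences and limitations. The proofs are in Appendix A.

### Related Work

Surrogates based on the whole spectrum were introduced in [3], and sampled frequencies were studied in [4, 5]. Ref. [8] uses the exponential and Golomb encodings to separate quantum models from minimum-norm linear regression. Ref. [13] gives obstacles to general surrogates.

Following [1], redundancy has been related to gradients [9] and computed asymptotically [10]. Ref. [11] bounds individual amplitudes for all parameter values when the first upload acts on a product state. Ref. [12] lists the constraints on attainable coefficients as an open problem.

Low-degree approximations are known for random product inputs [14], and for circuits under a gradient bound [15]. Here the state entering an encoding layer may be entangled, so all the Fourier weight can sit at the highest degree. Our use of sparsity is closer to learning through Bohnenblust–Hille inequalities [16, 17], but those results assume bounded degree.

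The converse in Theorem 1 adapts the correction scheme of de Leeuw, Kahane and Katznelson [18]. For Golomb spectra, that theorem reduces essentially to Littlewood's mixed-norm inequality and Lust-Piquard's matrix theorem [19]. For uniform distributions on subsets of the Boolean cube, the energy inequality of [20] gives a count of the kind in Theorem 3. Ref. [21] uses the absence of approximate progressions to bound additive energy. The sine weights in our proof are familiar from phase estimation [22]. The algorithm for locating large coefficients is that of [23, 24].

## 2 Framework

### 2.1 Quantum Fourier Model

For $x\in\mathbb R^D$, a model is

$$f(x)=\langle0|U(x)^\dagger OU(x)|0\rangle,\qquad U(x)=W^{L+1}S^L(x)W^L\cdots S^1(x)W^1 .$$

The encoding layers are $S^l(x)=\exp(-i\sum_k x_kH_l^{(k)})$, and the generators within a layer commute. Noncommuting gates are counted as separate layers. Hence

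$$S^l(x)=\sum_{\lambda\in\Lambda_l}e^{-i\lambda\cdot x}\,\Pi^l_\lambda ,$$

where $\Lambda_l\subset\mathbb R^D$ is the finite set of distinct joint eigenvalues.

The unitaries $W^l$ and the Hermitian observable $O$ are arbitrary, and any number of ancillas is allowed. By dilation, this includes input-independent noise and intermediate measurements. We write $\|O\|$ for the operator norm.

With $\Omega_l=\Lambda_l-\Lambda_l$ and $\Omega=\Omega_1+\dots+\Omega_L$, we have

$$f(x)=\sum_{\omega\in\Omega}c_\omega e^{i\omega\cdot x}.$$

The *collision number* $K$ is the largest number of tuples $(\omega_1,\dots,\omega_L)\in\prod_l\Omega_l$ with a common sum. For $L=1$ we drop the layer index, and $K=1$.

Three encodings will recur.

- The *exponential encoding* has scalar input. Gate $j\le n$ of layer $l$ is $e^{-iwxZ/2}$, with $w=3^{n(l-1)+j-1}$. Uniqueness of balanced ternary expansions gives $K=1$.
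- The *angle encoding* has $n$ Pauli rotations per layer, and each of the $nL$ features is used once. Again $K=1$.
- A *Golomb layer* is one in which each nonzero frequency is a difference of eigenvalues in exactly one way.

### 2.2 Expressivity measures for trained models

**Definition 1 (Worst-case sparsity).** For a fixed encoding, $s(\varepsilon)$ is the least $s$ such that every model with $\|O\|\le1$ admits a set $T$ of at most $s$ frequencies with

$$\sum_{\omega\notin T}|c_\omega|^2\le\varepsilon .$$

The set $T$ may depend on the model. For integer frequencies, the left side is the mean-square truncation error for uniform $x\in[0,2\pi)^D$. For real frequencies, it is the limit of this error over large cubes.

Training can redistribute the state among the eigenspaces, so redundancy must be weighted accordingly.

**Definition 2 (Weighted redundancy).** For nonnegative weights $p$ on $\Lambda$, let

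$$\rho_p(\omega)=\sum_{\lambda-\mu=\omega}\min(p_\lambda,p_\mu).$$

With $p$ ranging over probability distributions, define

$$\|a\|_R^2=\min_p\sum_{\omega\in\Omega}\frac{|a_\omega|^2}{\rho_p(\omega)},\qquad N(t)=\max_p\#\{\omega:\rho_p(\omega)\ge t\}\quad(t>0).$$

We use $0/0=0$, and $u/0=\infty$ for $u>0$. We write $N_l$ for the function $N$ of layer $l$.

For a distribution, $\rho_p\le1$. If the Hamiltonian is nondegenerate and $p$ is uniform, then $\rho_p(\omega)=|R(\omega)|/|R(0)|$ in the notation of [1]. A general $\rho_p$ is an average of such ratios over the level sets of $p$.

## 3 Main Results

### 3.1 One layer with arbitrary spectrum

**Theorem 1 (Attainable amplitudes).** *Let $L=1$ and $C_0=1536$.*

*(a) Every model satisfies*

$$\sum_\omega\frac{|c_\omega|^2}{\rho_p(\omega)}\le2\|O\|^2,\qquad p_\lambda=\|\Pi_\lambda W^1|0\rangle\|^2 .$$

*In particular, $\|c\|_R\le\sqrt2\,\|O\|$.*

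*(b) For any numbers $a_\omega=a_{-\omega}\ge0$ on $\Omega$, there is a model without ancillas such that $\|O\|\le C_0\|a\|_R$ and $|c_\omega|\ge a_\omega$ for all $\omega\in\Omega$.*

The smallest observable norm that lifts all amplitudes above a profile $a$ thus lies between $\|a\|_R/\sqrt2$ and $C_0\|a\|_R$. These constants do not depend on the Hamiltonians or on any dimension. Part (b) does not prescribe the phases.

**Theorem 2 (Redundancy determines sparsity).** *Let $L=1$ and $C_1=2C_0^2$. For every $\varepsilon\in(0,1)$,*

$$\tfrac12N(C_1\varepsilon)\le s(\varepsilon)\le N(\varepsilon/2).$$

Both theorems are proved in Appendices A.1 and A.2. They reduce a question about all trained circuits to a count of popular differences in $\Lambda$.

### 3.2 One layer without long ladders

A *ladder with $m$ steps* is a sequence of eigenvalues $\lambda_0<\dots<\lambda_m$ of one generator whose largest gap $\lambda_{j+1}-\lambda_j$ is at most twice its smallest. These eigenvalues need not be consecutive in the spectrum.

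**Theorem 3 (Ladder bound).** *Consider one layer with $D$ commuting generators. Suppose each has its eigenvalues in a translate of $\{0,\dots,E\}$ and has no ladder with more than $m\ge1$ steps. Put $\ell=D\lceil\log_2(2E+1)\rceil$. Then*

$$N(t)\le(1+8\ell)^{\,6m^2\ln(1/t)}\qquad(0<t\le1).$$

For fixed $m$ and $t$, the bound is polynomial in the number $\ell$ of bits of a frequency, although $|\Omega|$ may be exponential in $\ell$. No locality or product structure is assumed. The proof is in Appendix A.3.

### 3.3 Several layers

**Theorem 4 (Sparsity with $L$ layers).** *For an encoding with $L$ layers and collision number $K$, and for $\varepsilon\in(0,1)$,*

$$s(\varepsilon)\le\frac4\varepsilon\prod_{l=1}^L N_l\!\left(\frac{\varepsilon}{8KL}\right)^2 .$$

The proof, in Appendix A.4, accounts for the fact that the state entering a later layer depends on the input. The theorems give the following bounds for standard encodings.

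**Corollary 1 (Standard encodings).** *There is an absolute constant $\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le1/2$.*

1. *For one Golomb layer, $s(\varepsilon)\le4/\varepsilon^2$. For $\varepsilon\le\varepsilon_0$, we have $s(\varepsilon)=\Theta(\min\{\varepsilon^{-2},|\Lambda|^2\})$.*
2. *For the exponential or angle encoding with $n\ge2$,*
$$s(\varepsilon)\le(2L/\varepsilon)^{O(L\log n)}.$$
*If $L=1$ and $2^{-\sqrt n}\le\varepsilon\le\varepsilon_0$, then $s(\varepsilon)=n^{\Theta(\log(1/\varepsilon))}$.*
3. *Let one layer encode each of $D$ features by $q$ unit-weight Pauli rotations on separate qubits. If $\varepsilon\le\varepsilon_0$ and $q^2\ln(1/\varepsilon)\le\sqrt D$, then $s(\varepsilon)=D^{\Theta(q^2\log(1/\varepsilon))}$.*
4. *Let $L=1$ and $S(x)=\bigotimes_je^{-iw_jxZ/2}$, with integers $1=w_1\le\dots\le w_n$.*
   - *If $w_{j+1}\ge bw_j$ for all $j$ and some $b>2$, then $s(\varepsilon)\le(\log_2 4w_n)^{O_b(\log(1/\varepsilon))}$.*
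   - *If $w_{j+1}\le2w_j$ for all $j$, then $s(\varepsilon_0)\ge|\Omega|/4$.*

Item 3 shows that the factor $m^2\ln(1/t)$ in Theorem 3 has the right order. Item 4 places the threshold at ratio two. Above it, every model is compressible. At or below it, some model needs a constant fraction of the spectrum. The proof is in Appendix A.5.

## 4 Discussing the constraints on trained models

### 4.1 Impact on dequantization

Every $\cos(\omega\cdot x)$ with $\omega\in\Omega$ is a model. A frequency set chosen in advance must therefore contain all of $\Omega$ to approximate every model well. The small set of Definition 1 has to be found from the function itself, and chosen inputs suffice for this.

**Corollary 2 (Classical surrogates).** *Suppose $\Omega\subset\mathbb Z^D\cap(-Q/2,Q/2)^D$, with $Q$ a power of two, and let $s\ge s(\varepsilon)$ be a given positive integer. Let $\|\cdot\|_2$ be the root-mean-square norm on the grid $(2\pi/Q)\mathbb Z_Q^D$. Suppose that independent unbiased samples in $[-1,1]$ of a function $g$ are available at chosen grid points.*

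*Then a classical algorithm running in time $\mathrm{poly}(s,1/\varepsilon,D\log Q,\log(1/\delta))$ outputs a Fourier series $\tilde g$ such that, with probability at least $1-\delta$,*

$$\|g-\tilde g\|_2\le\inf_f\|g-f\|_2+2\sqrt\varepsilon .$$

*The infimum is over all models with $\|O\|\le1$.*

If $g$ is a trained model, one measurement of $O$ provides a sample. The output is then a surrogate with mean-square error at most $4\varepsilon$ on the whole torus. If $g$ is a target whose labels can be queried, the algorithm competes with the best quantum model without using a quantum device. The proof is in Appendix A.6.

### 4.2 Limitations of the Framework

Neither the dependence on $L$ nor the dependence on $K$ can be removed from Theorem 4.

**Proposition 1.**

*(a) For the exponential or angle encoding with $L\ge2$, we have $s(1/8)\ge2^{L-1}$.*

*(b) If the same angle-encoding layer on $n\ge16$ features is applied twice, then $s(1/8)\ge e^{2\sqrt n}/8$.*

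Both examples are given in Appendix A.7. By part (b), one repetition of a layer can already destroy quasi-polynomial sparsity. We do not have a two-sided characterization for $L>1$.

Our errors are averages over uniform inputs. For an input density bounded by $\kappa$ times the uniform one, they grow by at most $\kappa$. We make no claim about pointwise approximation or data supported on very small sets. Corollary 2 does not give an efficient learner from random examples alone.

For an observable of norm $B$, replace $\varepsilon$ by $\varepsilon/B^2$. An exponentially large $B$ escapes the bounds, but the usual number of shots for a fixed additive error grows as $B^2$.

## 5 Conclusion

Redundancy constrains quantum Fourier models at every parameter value. For one layer, its weighted form determines the attainable amplitudes and the mean-square sparsity, up to constants. With a bounded observable and uniform inputs, one Golomb layer or a fixed number of exponential layers can produce only classically compressible functions, whatever the trainable circuit. Escaping this conclusion requires many highly redundant frequencies within a layer, many collisions between layers, or many layers. The exact sparsity of a repeated encoding remains open.

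## A Appendix: Proofs

### A.1 The weighted Bessel inequality

For nonnegative weights $q$ on $\Lambda$ and a Hermitian matrix $X$ indexed by $\Lambda$, put

$$c[q,X]_\omega=\sum_{\lambda-\mu=\omega}\sqrt{q_\lambda q_\mu}\,X_{\lambda\mu}.$$

In a one-layer model, write $W^1|0\rangle=\sum_\lambda\sqrt{p_\lambda}\,|e_\lambda\rangle$, with $e_\lambda$ a unit vector in the range of $\Pi_\lambda$. Let $X$ be the compression of $(W^2)^\dagger OW^2$ to these orthonormal vectors. Then $c=c[p,X]$ and $\|X\|\le\|O\|$. Conversely, any distribution $p$ and Hermitian $X$ arise without ancillas, with $\|O\|=\|X\|$.

**Lemma 1.** *For all $q\ge0$ and Hermitian $X$,*

$$\sum_\omega\frac{|c[q,X]_\omega|^2}{\rho_q(\omega)}\le2\sum_\lambda q_\lambda(X^2)_{\lambda\lambda}.$$

*Proof.* We have $q_\lambda q_\mu\le\min(q_\lambda,q_\mu)(q_\lambda+q_\mu)$. The Cauchy–Schwarz inequality gives

$$|c[q,X]_\omega|^2\le\rho_q(\omega)\sum_{\lambda-\mu=\omega}(q_\lambda+q_\mu)|X_{\lambda\mu}|^2 .$$

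Divide by $\rho_q(\omega)$ and sum over $\omega$. ∎

Theorem 1(a) follows because $(X^2)_{\lambda\lambda}\le\|O\|^2$.

We will also need to add models. The coefficient vectors attainable with $\|O\|\le B$ are exactly

$$c_\omega=\sum_{\lambda-\mu=\omega}\Gamma_{\lambda\mu},\qquad-\operatorname{diag}(q)\preceq\Gamma\preceq\operatorname{diag}(q),\qquad\sum_\lambda q_\lambda\le B. \tag{1}$$

Indeed, the middle condition says that $\Gamma=\operatorname{diag}(\sqrt q)\,X\operatorname{diag}(\sqrt q)$ for a Hermitian $X$ with $\|X\|\le1$. The conditions in (1) are additive. A sum of one-layer models is therefore a one-layer model whose observable norm is at most the sum of the norms.

### A.2 Proofs of Theorem 1(b) and Theorem 2

The quantity $\|a\|_R$ is homogeneous and nondecreasing in each $|a_\omega|$. It is also at least $\max_\omega|a_\omega|$. We first realize a profile approximately.

**Lemma 2.** *Let $b_\omega=b_{-\omega}\ge0$ and $M>0$. There are signs $\sigma_\omega=\sigma_{-\omega}$ and a one-layer model with coefficients $c$ such that*

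$$\|O\|\le2M\|b\|_R,\qquad\|c-\sigma b\|_R\le3\|b\|_R/M .$$

*Proof.* We may assume $\|b\|_R=1$. Let $p$ attain the minimum in Definition 2. Below, fractions with zero numerator are zero.

*Step 1: a matrix with bounded rows.* For $\omega=\lambda-\mu$, set

$$z_{\lambda\mu}=\frac{b_\omega\min(p_\lambda,p_\mu)}{\rho_p(\omega)}.$$

Then $\sum_{\lambda-\mu=\omega}z_{\lambda\mu}=b_\omega$ and $\sum_{\lambda,\mu}z_{\lambda\mu}^2/\min(p_\lambda,p_\mu)=1$. Define

$$q_\lambda=p_\lambda+\sum_\mu\frac{z_{\lambda\mu}^2}{p_\mu},\qquad Y_{\lambda\mu}=\frac{z_{\lambda\mu}}{\sqrt{q_\lambda q_\mu}} .$$

The total mass $\bar q=\sum_\lambda q_\lambda$ lies in $[1,2]$. The matrix $Y$ is real symmetric. Since $q_\mu\ge p_\mu$, every row satisfies $\sum_\mu Y_{\lambda\mu}^2\le1$.

*Step 2: random signs.* Index the classes $\{\omega,-\omega\}$ by $j$. Let $A_j$ keep the entries of $Y$ with $\lambda-\mu$ in class $j$.

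For the zero class, $A_j$ is diagonal. Otherwise $A_j=V+V^T$, where $V$ has at most one nonzero entry in each row and column. Then $A_j^2\preceq2(VV^T+V^TV)$, and the right side is diagonal. The row bound therefore gives $\sum_jA_j^2\preceq2I$.

Let $X=\sum_j\sigma_jA_j$, with independent uniform signs. Then $c[q,X]=\sigma b$, and

$$\mathbb EX^4=\Big(\sum_jA_j^2\Big)^2+\sum_{j\ne k}A_jA_k^2A_j+\sum_{j\ne k}A_jA_kA_jA_k .$$

The first two terms are each at most $4I$. For the third, a unit vector $v$ satisfies

$$\sum_{j,k}|\langle A_kA_jv,A_jA_kv\rangle|\le\sum_{j,k}\|A_kA_jv\|^2\le4 .$$

Thus $\mathbb EX^4\preceq12I$. Fix signs for which $\sum_\lambda q_\lambda(X^4)_{\lambda\lambda}\le12\bar q\le24$.

*Step 3: truncation.* Clip the eigenvalues of $X$ to $[-M,M]$, obtaining $X'$. Since $(|u|-M)_+\le u^2/(4M)$, we have $(X-X')^2\preceq X^4/(16M^2)$. Lemma 1 and $\rho_{q/\bar q}=\rho_q/\bar q$ give

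$$\|c[q,X-X']\|_R^2\le2\bar q\cdot\frac{24}{16M^2}\le\frac6{M^2}.$$

The model $c[q,X']=c[q/\bar q,\bar qX']$ has observable norm at most $2M$. ∎

*Proof of Theorem 1(b).* We correct the deficient frequencies repeatedly, as in [18]. Start with the coefficient vector $F^0=0$. Given $F^j$, let

$$T_j=\{\omega:|F^j_\omega|<(1+2^{-j})a_\omega\},\qquad\alpha_j=\|a1_{T_j}\|_R .$$

The set $T_j$ is symmetric, because models are real functions. Stop if it is empty. Otherwise apply Lemma 2 with $b=4a1_{T_j}$ and $M=96\cdot2^j$. This gives a model $\sigma b+e$, and we set $F^{j+1}=F^j+\sigma b+e$.

For every $\omega$,

$$|F^j_\omega+\sigma_\omega b_\omega|\ge(1+2^{-j})a_\omega .$$

Outside $T_j$ this holds by definition. On $T_j$ the left side is at least $4a_\omega-2a_\omega$.

Hence $\omega\in T_{j+1}$ forces $|e_\omega|>2^{-j-1}a_\omega$. By monotonicity,

$$\alpha_{j+1}\le2^{j+1}\|e\|_R\le2^{j+1}\frac{12\alpha_j}{96\cdot2^j}=\frac{\alpha_j}4 .$$

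If $T_j$ is nonempty, $\alpha_j$ is at least the smallest positive $a_\omega$. So the process stops, and then $|F^j_\omega|\ge a_\omega$ for all $\omega$. By (1), the result is a model with observable norm at most

$$\sum_{j\ge0}2\cdot96\cdot2^j\cdot4\cdot4^{-j}\|a\|_R=1536\,\|a\|_R .\qquad∎$$

*Proof of Theorem 2.* For the upper bound, keep the frequencies with $\rho_p(\omega)\ge\varepsilon/2$. By Theorem 1(a), the others have total squared amplitude at most $\varepsilon$.

For the lower bound, put $t=C_1\varepsilon$. We may assume $t\le1$, since otherwise $N(t)=0$. Choose $p$ so that the symmetric set $T=\{\rho_p\ge t\}$ has $N(t)$ elements. The profile $a=C_0^{-1}\sqrt{t/|T|}\,1_T$ has $\|a\|_R\le1/C_0$. Theorem 1(b) gives a model with $\|O\|\le1$ and $|c_\omega|^2\ge2\varepsilon/|T|$ on $T$. Keeping fewer than $|T|/2$ frequencies leaves an error larger than $\varepsilon$. ∎

### A.3 Proof of Theorem 3

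Fix a distribution $p$ on $\Lambda$. We measure the redundancy of a whole set $J\subset\mathbb Z^D$ by

$$h(J)=\inf\Big\{\tfrac12\sum_\lambda p_\lambda(\varphi_\lambda+\chi_\lambda):\ \varphi,\chi\ge0,\ \ \varphi_\lambda\chi_\mu\ge1\text{ whenever }\mu-\lambda\in J\Big\}.$$

The function $h$ is nondecreasing in $J$, and $\varphi=\chi=1$ shows that $h\le1$. For a single frequency, each eigenvalue occurs at most once as $\lambda$ and at most once as $\mu$. The arithmetic–geometric mean inequality therefore gives

$$h(\{\omega\})\ge\sum_{\mu-\lambda=\omega}\sqrt{p_\lambda p_\mu}\ge\rho_p(\omega). \tag{2}$$

Call $J$ and $J'$ *separated* if, possibly after exchanging them, there are a coordinate $k$ and $\Delta>0$ such that

$$\omega_k-\omega'_k\in[\Delta,2\Delta]\qquad\text{for all }\omega\in J,\ \omega'\in J'.$$

Put $\theta=\pi/(2m+3)$ and $\gamma=\cos\theta$.

**Lemma 3.** *If $J$ and $J'$ are separated, then $h(J)+h(J')\le2\gamma\,h(J\cup J')$.*

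*Proof.* Take a left and a right copy of $\Lambda$. Draw an arrow from left $\lambda$ to right $\mu$ if $\mu-\lambda\in J$. Draw an arrow from right $\mu$ to left $\lambda$ if $\mu-\lambda\in J'$.

Two consecutive arrows increase coordinate $k$ by an amount in $[\Delta,2\Delta]$. So the graph is acyclic. Along a directed path, the $k$-th coordinates of the left vertices form a ladder, and so do those of the right vertices. A path therefore has at most $2m+2$ vertices.

Give each vertex a height $y\in\{1,\dots,2m+2\}$, the number of vertices of a longest path ending there. Define

$$u(y)=\frac{\sin((y+1)\theta)}{\sin(y\theta)},\qquad v(y)=\frac{\sin((y-1)\theta)}{\sin(y\theta)} .$$

These numbers are nonnegative, and $u(y)+v(y)=2\gamma$. The function $v(y)=\cos\theta-\sin\theta\cot(y\theta)$ is increasing. An arrow goes from a height $y$ to a height $y'\ge y+1$, so

$$u(y)v(y')\ge u(y)v(y+1)=1 .$$

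Let $(\varphi,\chi)$ be feasible for $J\cup J'$. Multiplying $\varphi$ by $u$ of the left height and $\chi$ by $v$ of the right height gives a feasible pair for $J$. Exchanging the roles of $u$ and $v$ gives a feasible pair for $J'$. The two costs add up to $2\gamma$ times the cost of $(\varphi,\chi)$. Taking the infimum proves the lemma. ∎

Let $T=\{\omega:\rho_p(\omega)\ge t\}$. A *box of order $d$* is a product of half-open intervals of lengths $2^{d_1},\dots,2^{d_D}$, where the $d_k$ are nonnegative integers with sum $d$.

**Lemma 4.** *Let $r\ge0$ be an integer. If $J\subset T$ lies in a box of order $d$ and $h(J)<t\gamma^{-r-1}$, then $|J|\le(1+8d)^r$.*

*Proof.* Suppose first that $r=0$. Two distinct singletons are separated. If $J$ had two elements, Lemma 3 and (2) would give $h(J)\ge t/\gamma$. So $|J|\le1$.

We now use induction on $d$, for all $r$ simultaneously. A box of order zero contains one integer point.

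Let $r,d\ge1$ and choose $k$ with $d_k\ge1$. Cut the box into eight equal half-open slabs along coordinate $k$, each of width $w$. Call a slab *heavy* if its intersection with $J$ has $h\ge t\gamma^{-r}$.

If the indices of two slabs differ by $j\ge3$, all differences between them in coordinate $k$ lie in $[(j-1)w,(j+1)w]$. They are therefore separated. They cannot both be heavy, since Lemma 3 would then give $h(J)\ge t\gamma^{-r-1}$.

So the heavy slabs lie among three consecutive ones, which fit in a box of order $d-1$. Every other slab also fits in such a box, and its part of $J$ satisfies the hypothesis with $r-1$. Thus

$$|J|\le(8d-7)^r+8(8d-7)^{r-1}\le(1+8d)^r .\qquad∎$$

The set $T\subset\{-E,\dots,E\}^D$ lies in a box of order $\ell$. Since $h(T)\le1$, Lemma 4 applies with $r=\lfloor\ln(1/t)/\ln(1/\gamma)\rfloor$. Finally,

$$\ln(1/\gamma)\ge\frac{\theta^2}2\ge\frac{\pi^2}{50m^2}\ge\frac1{6m^2}.$$

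The bound holds for every $p$, which proves Theorem 3. ∎

### A.4 Proof of Theorem 4

Give each layer its own input, and let $C(\omega_1,\dots,\omega_L)$ be the Fourier coefficients of the resulting function. Then

$$c_\omega=\sum_{\omega_1+\dots+\omega_L=\omega}C(\omega_1,\dots,\omega_L). \tag{3}$$

We may take each separate input to range over a torus. To do so, translate $\Lambda_l$ to contain zero and express it in a basis of the free abelian group it generates. This changes neither the array $C$ nor $N_l$.

**Claim.** *If $\|O\|\le1$ and $0<t\le1$, there is an array $A$ on $\prod_l\Omega_l$ with*

$$\|A\|_1\le\prod_lN_l(t),\qquad\|C-A\|_2^2\le2Lt .$$

*Proof.* We use induction on $L$. For $L=0$, the array $C$ is a scalar of modulus at most one, and $A=C$ works.

For $L\ge1$, call the first input $y$ and write $\nu=(\omega_2,\dots,\omega_L)$. The distribution $p$ entering the first layer depends on no input. Let $T=\{\rho_p\ge t\}$, so that $|T|\le N_1(t)$.

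With the other inputs fixed, the function of $y$ is a one-layer model with this $p$ and an observable of norm at most one. Apply Theorem 1(a) and average over the other inputs. Parseval's identity gives

$$\sum_{\omega_1\notin T}\sum_\nu|C(\omega_1,\nu)|^2\le2t .$$

With $y$ fixed, the function of the other inputs is a model with $L-1$ layers and coefficients

$$c^y(\nu)=\sum_{\omega_1}C(\omega_1,\nu)e^{i\omega_1\cdot y}.$$

Let $a^y$ be the Euclidean projection of $c^y$ onto the $\ell_1$ ball of radius $\prod_{l\ge2}N_l(t)$. It is continuous in $y$. By induction, $\|c^y-a^y\|_2^2\le2(L-1)t$. Define

$$A(\omega_1,\nu)=1_T(\omega_1)\,\mathbb E_y\big[e^{-i\omega_1\cdot y}a^y(\nu)\big].$$

Then $\|A\|_1\le|T|\sup_y\|a^y\|_1\le\prod_lN_l(t)$. Bessel's inequality gives

$$\|C-A\|_2^2\le2t+\mathbb E_y\|c^y-a^y\|_2^2\le2Lt .\qquad∎$$

Take $t=\varepsilon/(8KL)$ and $P=\prod_lN_l(t)$. Sum $A$ as in (3) to obtain a vector $a$ with $\|a\|_1\le P$. Each sum has at most $K$ terms, so

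$$\|c-a\|_2^2\le2KLt=\varepsilon/4 .$$

Keep the frequencies with $|a_\omega|\ge\varepsilon/(4P)$. There are at most $4P^2/\varepsilon$ of them, and the remaining entries of $a$ have squared norm at most $\varepsilon/4$. By the triangle inequality, the remaining entries of $c$ have squared norm at most $\varepsilon$. ∎

### A.5 Proof of Corollary 1

*Item 1.* In a Golomb layer, a nonzero frequency has $\rho_p\ge t$ exactly when both of its eigenvalues have weight at least $t$. Hence, for $t\le1$,

$$N(t)=1+u(u-1),\qquad u=\min\{\lfloor1/t\rfloor,|\Lambda|\}.$$

Apply Theorem 2.

*Item 4.* Up to translation, $\Lambda$ is the set of subset sums of the weights. Put $\Sigma_j=w_1+\dots+w_j$.

Suppose $w_{j+1}\ge bw_j$ for all $j$, so that $\Sigma_{j-1}\le w_j/(b-1)$. Take a ladder with $m\ge1$ steps and smallest gap $\Delta$. Let $j$ be the highest index whose membership in the subset changes along the ladder. The ladder has total length at most $\Sigma_j$, and one of its gaps is at least $w_j-\Sigma_{j-1}$. Thus

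$$m\Delta\le\frac{b}{b-1}w_j,\qquad2\Delta\ge\frac{b-2}{b-1}w_j .$$

It follows that $m\le2b/(b-2)$. Theorems 2 and 3 apply with $E\le2w_n$.

Suppose instead that $w_{j+1}\le2w_j$ for all $j$. Induction gives $w_{j+1}\le1+\Sigma_j$, so the subset sums fill $\{0,\dots,\Sigma_n\}$. For uniform $p$, we have $\rho_p(\omega)=1-|\omega|/(\Sigma_n+1)$. Hence $N(1/2)\ge\Sigma_n+1\ge|\Omega|/2$. Theorem 2 gives the claim if $\varepsilon_0\le1/(2C_1)$.

*Item 2.* Rescaling a layer does not change $N_l$. An exponential layer then has $m\le6$ and $\ell=O(n)$. An angle layer has $m=1$ and $\ell=2n$, after discarding the features it does not use. So $N_l(t)\le t^{-O(\log n)}$, and Theorem 4 with $K=1$ gives the upper bound.

For $L=1$ and uniform $p$, a frequency with $j$ nonzero balanced ternary digits, or $j$ nonzero coordinates, has $\rho_p=2^{-j}$. Take $j=\lfloor\log_2(1/(C_1\varepsilon))\rfloor$. For small $\varepsilon_0$, the stated range gives $j=\Theta(\log(1/\varepsilon))$ and $j\le\sqrt n$. Then

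$$s(\varepsilon)\ge\tfrac12\,2^j\binom nj\ge n^{j/2}.$$

*Item 3.* Here $\Lambda$ is a translate of $\{0,\dots,q\}^D$ and $m=q$. Theorems 2 and 3 give the upper bound.

For the lower bound, take the product distribution with one-dimensional weights proportional to $\sin^2(\pi(k+1)/(q+2))$, for $0\le k\le q$. In one dimension,

$$\sum_k\sqrt{p_kp_{k+1}}=\cos\frac\pi{q+2}\ge e^{-\pi^2/q^2}.$$

Let $\omega\in\{0,1\}^D$ have $j$ ones. The Cauchy–Schwarz inequality gives

$$\rho_p(\omega)\ge\tfrac12\Big(\sum_{\lambda-\mu=\omega}\sqrt{p_\lambda p_\mu}\Big)^2\ge\tfrac12e^{-2\pi^2j/q^2}.$$

This is at least $C_1\varepsilon$ for $j=\lfloor q^2\ln(1/(2C_1\varepsilon))/(2\pi^2)\rfloor$. For small $\varepsilon_0$, we have $j=\Theta(q^2\log(1/\varepsilon))$ and $j\le\sqrt D$. There are $\binom Dj\ge D^{j/2}$ such frequencies, and Theorem 2 applies. ∎

### A.6 Proof of Corollary 2

We recall the search of [23, 24], to check that it tolerates noisy samples. Put $\tau=\varepsilon/(2s)$. Choose a chain of subgroups from $\mathbb Z_Q^D$ to $\{0\}$, each of index two in the previous one. The weight of a coset $\omega_0+G$ is

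$$\sum_{\omega\in\omega_0+G}|\hat g(\omega)|^2=\mathbb E_{x,z}\big[g(x)g(x+z)e^{-i\omega_0\cdot z}\big].$$

Here $x$ is uniform on the grid and $z$ is uniform on the annihilator of $G$. Two independent samples give a bounded unbiased estimator of this weight.

Descend the chain, estimating the weights of the children of each retained coset to within $\tau/4$. Retain those whose estimate is at least $3\tau/4$. At most $2/\tau$ survive at each level. The final list $\mathcal L$ contains every frequency with $|\hat g(\omega)|^2\ge\tau$.

Estimate the coefficients on $\mathcal L$ to total squared error $\varepsilon/2$, and let $\tilde g$ be the resulting series. Hoeffding's inequality and a union bound give the stated running time and success probability.

Let $f$ be any model with $\|O\|\le1$, and let $T$ be its set from Definition 1. The frequencies in $\Omega$ are distinct modulo $Q$, so

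$$\|g-\tilde g\|_2^2\le\sum_{\omega\notin T}|\hat g(\omega)|^2+s\tau+\frac\varepsilon2\le\big(\|g-f\|_2+\sqrt\varepsilon\big)^2+\varepsilon .$$

This proves the bound. Represent the frequencies of $\tilde g$ in $(-Q/2,Q/2]^D$. If $g$ is a model, the grid and torus norms of $g-\tilde g$ then coincide. ∎

### A.7 Proof of Proposition 1

Suppose that two circuits with the same encoding layers prepare $|u(x)\rangle$ and $|v(x)\rangle$. Control their trainable unitaries on an ancilla in $|+\rangle$, and measure Pauli $X$ on that ancilla. This realizes $\operatorname{Re}\langle u(x)|v(x)\rangle$ with $\|O\|=1$.

*(a)* Use one encoding gate per layer, of frequency $w_l$, and keep the other qubits in $|0\rangle$. In the first circuit, keep the active qubit in $|0\rangle$ as well. In the second, apply a Hadamard gate before each layer and after the last. The overlap is the Rudin–Shapiro sum

$$2^{-(L+1)/2}\sum_{b\in\{0,1\}^L}\pm\,e^{i\sum_lb_lw_l\cdot x}.$$

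Since $K=1$, its real part has $2^{L+1}-2$ nonconstant coefficients, each of squared modulus $2^{-L-3}$. Keeping fewer than $2^{L-1}$ of them leaves more than $2^L$. The error then exceeds $1/8$.

*(b)* On one qubit, let $S=e^{-ixZ/2}$. Its inverse is $XSX$, so it also costs one encoding gate. Two layers can thus prepare

$$|u\rangle=S^\dagger e^{-i\phi X}S|+\rangle,\qquad|v\rangle=Se^{i\phi X}S^\dagger|+\rangle .$$

Choose $\phi\in(0,\pi/2)$ with $\beta=\sin^2\phi=n^{-1/2}\le1/4$. Expanding the exponentials gives

$$g(x):=\langle u|v\rangle=1-\beta+2i\sqrt{\beta(1-\beta)}\cos x-\beta\cos2x .$$

The largest Fourier coefficient of $g$ has modulus $1-\beta$. Moreover,

$$\mathbb E|g|^2=1-\beta^2/2,\qquad\mathbb Eg^2=(1-\beta)(1-3\beta)+\beta^2/2\ge0 .$$

Apply this construction to all $n$ qubits. The model $f=\operatorname{Re}\prod_jg(x_j)$ satisfies

$$\mathbb Ef^2=\tfrac12(\mathbb E|g|^2)^n+\tfrac12(\mathbb Eg^2)^n\ge\tfrac12\Big(1-\frac1{2n}\Big)^n\ge\tfrac14 .$$

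Each coefficient of $f$ has modulus at most $(1-\beta)^n\le e^{-\sqrt n}$. Reaching error $1/8$ requires capturing weight at least $1/8$, and hence at least $e^{2\sqrt n}/8$ frequencies. ∎
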